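# Class-Prior Estimation Determines the Cost of Label Noise for Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Performance bounds for loss correction usually pay for label noise through the inverse of the label flip matrix. This price can be far too high when there are many classes, and it is undefined when the matrix is singular. This paper gives a bound for norm-constrained ReLU networks whose noise factor is nearly optimal for every noise model. The flip probabilities may be non-invertible, instance-dependent, and known only to lie in convex sets. We convert any estimator of a one-dimensional centroid, including a biased or nonlinear one, into an estimator that is accurate for all hidden neurons at once. Let $r_n$ be the minimax error of estimating the class prior from $n$ noisy labels without features. We prove that: 1) a network of depth $l$ and norm bound $B$ can be learned with label-dependent excess risk $\mathcal O(Br_n\sqrt{l\log\log n})$; and 2) no algorithm can guarantee a smaller order than $Br_n$. All constants are absolute. For $C$ classes with complementary labels, the sample size for constant accuracy drops from order $C^2$ under unbiased correction to nearly $C\log C$.

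**Index Terms**—Label noise, Centroid estimation, Minimax optimality, Generic chaining.

## 1 Introduction

Training labels are often wrong, and a learner that trusts them may perform poorly on clean data. The usual remedies are to select reliable examples [2], to use a robust loss [3], or to correct the loss with the flip rates [4], [7], [8].

One branch of loss correction isolates the part of the loss that involves labels, which reduces denoising to estimating a centroid [5], [6]. In this branch, Gong *et al.* [1] proposed Class-Wise Denoising (CWD). Their main theorem treats two classes, known flip rates, and ReLU networks of depth $l$ on $\mathbb R^d$. It states the excess risk bound

$$\frac{2B}{\sqrt n}\Big(2|\Omega Q|\sqrt{2d\log(d/\delta)}+L_g(\sqrt{2l\log 2}+1)\Big)+6\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{1}$$

Here $B$ is the input radius times the product of the Frobenius norm bounds, $Q$ and $L_g$ describe the loss, and $\Omega$ is the multiplier applied to the noisy centroid.

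That multiplier is biased in general. For balanced classes with both flip rates $1/4$, it equals $5/3$, whereas unbiasedness requires $2$. The appropriate benchmark is therefore the unbiased correction of [4], [7], [8], combined with the network complexity bounds of [9], [10]. This combination already removes $d$ and allows several classes. Its noise factor is the size of an inverse of the flip matrix.

However, that factor need not reflect the difficulty of learning. The general lower bounds of van Rooyen and Williamson [8] use a different quantity, a contraction coefficient, and need not match their upper bounds. Other minimax results concern zero-one risk under particular noise assumptions [11], [12].

Therefore, this paper determines the noise factor for each noise model and sample size, up to a $\sqrt{\log\log n}$ factor at fixed depth. The construction uses generic chaining [14] and median selection [15]. The idea of estimating each link of a chain separately is taken from Bartl and Mendelson's work on uniform mean estimation [13]. Here the links involve unobserved labels, and the chain must itself be learned from data.

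The contributions are as follows:

1. We extend (1) to any number of classes and any convex noise model. The new noise factor is never larger than that of unbiased correction, and it is finite when no such correction exists.
2. We prove a nearly matching lower bound for every noise model.
3. We exhibit polynomial gains in sample size, in a case where unbiased risk minimization provably fails.

For a fixed invertible flip matrix and $n\to\infty$, the rate remains $n^{-1/2}$. The improvement concerns the dependence on the noise and the number of classes, and the range of noise models covered.

## 2 Empirical Risk under Noisy Labels

We write $|\cdot|$ for the Euclidean norm and $\mathbf e_c$ for the $c$-th unit vector. The relation $a\lesssim b$ means $a\le Kb$ for an absolute constant $K$. Table 1 lists the main symbols.

**TABLE 1: Main notation.**

| Notation | Meaning |
|---|---|
| $Y,\ \widetilde Y$ | Clean and observed labels |
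| $\mathcal K$ | Allowed joint laws of $(Y,\widetilde Y)$ |
| $\mu(f)$ | Clean centroid of the feature $f(X)$ |
| $r_n$ | Minimax error of class-prior estimation |
| $\Omega_n$ | Noise factor |
| $\Lambda,\ \lambda_n,\ t$ | $\log(en),\ \ 1+\log\Lambda,\ \ \log(e/\delta)$ |

Let $|X|\le\bar X$ and $Y\in\{1,\dots,C\}$ with $C\ge2$, and let $\widetilde Y$ take values in a finite set. A *noise model* consists of known nonempty closed convex sets $\mathcal T_1,\dots,\mathcal T_C$ of distributions on that set. A law of $(X,Y,\widetilde Y)$ is *admissible* if the law of $\widetilde Y$ given $X=x$ and $Y=c$ belongs to $\mathcal T_c$. It may otherwise vary arbitrarily with $x$. A known flip matrix is the case where each $\mathcal T_c$ is a single point. We observe $n\ge2$ independent copies of $(X,\widetilde Y)$.

Let $\mathcal K$ be the set of laws $P(c,z)=\pi_cT_c(z)$, where $\pi$ is a class prior and $T_c\in\mathcal T_c$. This set is compact and convex. Hence admissibility is preserved when $X$ is replaced by a function of $X$. It is also preserved by rejection sampling that looks only at $X$.

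Let $\mathcal H$ be a class of networks

$$h(x)=\mathbf W^{(l)}\sigma\big(\cdots\sigma(\mathbf W^{(1)}x)\big)\in\mathbb R^C,\qquad \|\mathbf W^{(i)}\|_{\rm F}\le M^{(i)},$$

where $\sigma$ is ReLU and $l\ge2$. Put $B=\bar X\prod_iM^{(i)}$. As in [1], the loss and the clean risk are

$$\ell(h,y)=g(h)+Q\langle\mathbf e_y,h\rangle,\qquad \mathcal R(h)=\mathbb E\,\ell(h(X),Y),$$

with $Q\ne0$. The binary model of [1] is the subclass with outputs $(h,-h)$, which changes $B$ by a factor $\sqrt2$. Its multi-class model has $g(h)=|h|^2+1$ and $Q=-2$.

Let $\mathcal F$ be the class of scalar depth-$l$ networks with all Frobenius norms at most one, evaluated at $x/\bar X$. Normalizing the neurons of the last hidden layer and applying Cauchy–Schwarz gives

$$h=\sum_j u_jf_j,\qquad f_j\in\mathcal F,\quad u_j\in\mathbb R^C,\quad\sum_j|u_j|\le B.\tag{2}$$

Define the centroid $\mu(f)=\mathbb E[f(X)\mathbf e_Y]$. Then $\mathcal R(h)=\mathbb E g(h(X))+Q\sum_j\langle u_j,\mu(f_j)\rangle$. Any estimator $\tilde\mu$, whether or not it is linear in $f$, therefore gives a risk estimator

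$$\widetilde{\mathcal R}(h)=\frac1n\sum_{i=1}^ng(h(x_i))+Q\sum_j\langle u_j,\tilde\mu(f_j)\rangle.\tag{3}$$

Golowich *et al.* [9, Theorem 1] proved that, for independent random signs $\epsilon_i$ and any points $x_i$,

$$\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_if(x_i)\le G\Big(\sum_i|x_i/\bar X|^2\Big)^{1/2},\qquad G=\sqrt{2l\log2}+1.$$

Positive homogeneity lets us absorb Gaussian magnitudes into the inputs. Thus, for standard Gaussians $\xi_i$ and any $m$ points of norm at most $\bar X$,

$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\xi_if(x_i)\le G\sqrt m.\tag{4}$$

Our centroid estimator uses only (4), $0\in\mathcal F$, and $|f|\le1$. Suprema and selections can be restricted to a countable dense set of weights, so we do not discuss measurability further.

## 3 The Proposed Centroid Estimator

We begin with a single real feature $W$. Let $\varepsilon_s$ be the minimax root-mean-square (RMS) error of estimating $\mathbb E[W\mathbf e_Y]$ from $s$ copies of $(W,\widetilde Y)$. The worst case is over admissible laws with $\mathbb EW^2\le1$ and $|W|\le\Lambda^2$. The *noise factor* is

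$$\Omega_n=\max\Big\{1,\ \max_{1\le s\le n}\sqrt s\,\varepsilon_s\Big\}.\tag{5}$$

For each $s\le n$, fix a *base estimator* with RMS error at most $2\Omega_n/\sqrt s$. We call the *median* of $T$ vectors the one among them that is the center of the smallest ball containing more than $T/2$ of them.

Firstly, we build a chain from half of the features. Put

$$m=\lfloor n/2\rfloor,\qquad A=G+\sqrt t,\qquad\alpha=A/\sqrt m,\qquad s_k=m/2^k.$$

If $m<64A^2$, set $\tilde\mu=0$. Otherwise let $k_0,\dots,k_1$ be the integers with $A^2\le2^k\le m/32$. Write $P_m$ and $\|\cdot\|_m$ for the empirical measure and the empirical $L_2$ norm on $x_1,\dots,x_m$.

Lemma 3 constructs maps $p_k:\mathcal F\to\mathcal F$ from these points, each taking at most $2^{2^{k+1}}$ values. With $p_{k_0-1}=0$, the *links* $\phi_k=p_kf-p_{k-1}f$ of every $f$ satisfy

$$\sum_{k=k_0}^{k_1}2^{k/2}\|\phi_k\|_m\lesssim A,\qquad\max_{i\le m}|\phi_k(x_i)|\le K_1\Lambda\alpha\sqrt{s_k},\qquad\|f-p_{k_1}f\|_m\lesssim\alpha,\tag{6}$$

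where $K_1\ge1$ is absolute.

Secondly, we clip and rescale the links. Let $i_k$ be the least integer with $2^{i_k}\ge\min\{s_k^2,K_1\Lambda\sqrt{s_k}\}$. For a link $\phi$ at level $k$, let $\bar\phi$ be $\phi$ clipped to $\pm2^{i_k+1}\alpha$. For a sufficiently large absolute constant $K_2$, put

$$v_k(\phi)=K_2\big(\|\phi\|_m+\alpha\log^{3/2}s_k+\alpha\sqrt{s_k}/\Lambda\big).\tag{7}$$

Each link is then denoised separately on the other half of the sample.

---
**Algorithm 1** Link-wise denoising.

1. **Input:** the noise model, the noisy sample, and $\delta\in(0,1)$.
2. Build the maps $p_k$ from $x_1,\dots,x_m$.
3. For each level $k$, form $T_k=32\cdot2^k$ disjoint blocks of size $\lfloor m/T_k\rfloor$ from the remaining examples.
4. For each link $\phi$ at level $k$, run the base estimator on every block with $W=\bar\phi(X)/v_k(\phi)$. Let $\tilde\mu_k(\phi)$ be $v_k(\phi)$ times the median of the results.
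5. Set $\tilde\mu(f)=\sum_k\tilde\mu_k(p_kf-p_{k-1}f)$.
6. **Output:** a network $\hat h\in\mathcal H$ minimizing (3) to within $|Q|B/\sqrt n$.
---

## 4 Theoretical Analyses

Section 4.1 evaluates the noise factor, Section 4.2 gives the performance bound, and Section 4.3 shows that it is nearly optimal. All proofs are in the supplementary material.

### 4.1 Statistical Efficiency

Discard the features and consider estimating only the class prior. The minimax error is

$$r_n=\inf_{\tilde\pi}\sup_{P\in\mathcal K}\Big(\mathbb E\big|\tilde\pi(\widetilde Y_1,\dots,\widetilde Y_n)-\pi(P)\big|^2\Big)^{1/2}.$$

**Theorem 1.** *For every noise model:*

*(a) We have $\sqrt n\,r_n\le\Omega_n\lesssim\sqrt{\lambda_n}\,\sqrt n\,r_n$.*

*(b) Suppose a label correction $Z(\widetilde Y)\in\mathbb R^C$ satisfies $|\mathbb E_TZ-\mathbf e_c|\le\beta$ and $\mathbb E_T|Z|^2\le V$ for all $c$ and all $T\in\mathcal T_c$. Then $\Omega_n\le\sqrt V+\beta\sqrt n$.*

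In particular, $\Omega_n\le\sqrt V$ for every unbiased correction, with no logarithmic loss.

### 4.2 Performance Bound

Let $U_n=\sup_{h\in\mathcal H}\big|\frac1n\sum_ig(h(x_i))-\mathbb Eg(h(X))\big|$. This quantity involves neither the labels nor the noise. The main theorem is as follows.

**Theorem 2.** *(Performance bound) For every noise model, every admissible law and every $g$, with probability at least $1-\delta$,*

$$\mathcal R(\hat h)-\inf_{\mathcal H}\mathcal R\le2U_n+K|Q|\,\Omega_nB\sqrt{\frac{l+\log(e/\delta)}n},\tag{8}$$

*where $K$ is absolute.*

*Suppose further that $g(h)=\psi(\langle a,h\rangle)$ with $|a|\le1$ and $\psi$ being $L_g$-Lipschitz, or that $g(h)=|h|^2+1$ and $L_g=2B$. Then, with probability at least $1-2\delta$,*

$$\mathcal R(\hat h)-\inf_{\mathcal H}\mathcal R\lesssim\big(|Q|\Omega_n+L_g\big)B\sqrt{\frac{l+\log(e/\delta)}n}.\tag{9}$$

The two cases in (9) cover the binary and multi-class losses of [1]. By Theorem 1, the label-dependent term is at most a constant times $|Q|Br_n\sqrt{\lambda_n(l+t)}$. The dimension and the widths do not appear, and $C$ enters only through $r_n$.

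### 4.3 Lower Bound

**Theorem 3.** *There is an absolute $c_0>0$ with the following property. Let $\mathcal H$ contain all networks of a given architecture that obey the norm bounds. For every noise model and every $n$, there is a probability vector $a$ such that, under the loss $\ell(h,y)=Q\langle\mathbf e_y-a,h\rangle$, every algorithm with predictions of norm at most $B$ satisfies*

$$\mathcal R(\hat h)-\inf_{\mathcal H}\mathcal R\ge c_0|Q|Br_n$$

*with probability at least $c_0$ for some admissible law.*

This loss is covered by (9) with $L_g=|Q|$. Thus, at constant confidence and over the losses it covers, (9) is optimal within a factor $\mathcal O(\sqrt{l\lambda_n})$ for each noise model separately.

## 5 Typical Binary and Multi-Class Situations

**Binary noise.** Let $\gamma=1-\eta_{\rm P}-\eta_{\rm N}>0$. The correction of [4] has $V\le4/\gamma^2$, so $\Omega_n\le2/\gamma$ and (9) recovers the known order. The next two noise types are those used in the multi-class experiments of [1].

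**Symmetric noise.** With probability $\eta$, the label is replaced by a uniformly chosen wrong class. Put $\gamma=1-\eta C/(C-1)$ and assume $\gamma\ne0$.

**Proposition 1.** *Under symmetric noise,*

$$r_n^2\lesssim\min\Big\{1,\ \frac1{\gamma^2n},\ \sqrt{\frac{\log C}{C\gamma^2n}}+\frac{\log C}{|\gamma|n}\Big\}.$$

*The reverse inequality holds with $\log C$ replaced by $1$.*

The proof uses a standard projection argument (compare [18], [19]). Theorem 2 transfers it to deep networks under any feature distribution. Fix the depth, norm bound, loss constants, accuracy and confidence. If $|\gamma|\ge1/C$, then $n\gtrsim\lambda_n^2|\gamma|^{-1}\log C$ examples suffice, with a constant depending on these fixed quantities. Unbiased correction has $V\asymp\gamma^{-2}$, so its bound requires $n\gtrsim\gamma^{-2}$.

For complementary labels [20], where $\eta=1$, this gap is a real failure of unbiased risk minimization.

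**Proposition 2.** *Take complementary labels, $C\ge18$, the squared loss, and the full class $\mathcal H$ with $B=1$.*

*(a) If $n\le(C-1)(C-2)/6$, there is an admissible law under which the minimizer of the unbiased empirical risk has excess risk at least $1$ with probability at least $1/2$.*

*(b) If $n\ge C\log C$, then under every admissible law Algorithm 1 has excess risk $\lesssim\sqrt{\lambda_n(l+t)}\,(C\log C/n)^{1/4}$ with probability at least $1-2\delta$.*

**Pair flipping.** Class $c$ is changed to $c+1$ modulo $C$ with probability $\eta$.

**Proposition 3.** *Uniformly over $0\le\eta\le1/2$, we have $\Omega_n/\sqrt n\lesssim n^{-1/4}+C^{-1/2}$.*

This includes $\eta=1/2$ with $C$ even, where the flip matrix is singular and no unbiased correction exists.

## 6 Conclusion and Future Work

For decomposable losses and norm-constrained ReLU networks, the worst-case cost of label noise is governed by the error of class-prior estimation. This cost can be polynomially smaller than that of inverting the flip matrix.

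Three questions remain: 1) whether the gap $\sqrt{l\lambda_n}$ can be closed; 2) what the optimal rate is for a fixed curved loss, since Theorem 3 uses a linear one; and 3) whether the guarantee can be attained efficiently, since Algorithm 1 is a statistical construction with no running-time bound.

## Supplementary Material

### A Two Preliminary Lemmas

The problem defining $r_s$ has a finite sample space, a compact parameter set and a convex loss. By the minimax theorem, it has a minimax estimator and a least favorable prior on $\mathcal K$ with Bayes risk $r_s^2$.

**Lemma 1.** *For $1\le s\le n$, we have $sr_s^2\le6nr_n^2$. Also $nr_n^2\ge1/8$.*

*Proof.* Put $J=\lceil2n/s\rceil\le3n/s$. Draw $P_1,\dots,P_J$ independently from the least favorable prior for sample size $s$. Their average lies in $\mathcal K$.

Generate $n$ observations from this average, and reveal which component produced each one. Revealing this can only lower the Bayes risk, and it makes the posterior a product measure. Each component receives at most $s/2$ observations in expectation, hence at most $s$ with probability at least $1/2$. Posterior variances add, so

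$$r_n^2\ge J^{-2}\cdot J\cdot r_s^2/2\ge sr_s^2/(6n).$$

For the second claim, fix the flip probabilities, restrict to two classes and reveal the clean labels. The minimax squared error for a binomial proportion is $1/(4(1+\sqrt n)^2)$. Counting both coordinates gives $r_n^2\ge1/(8n)$. ∎

**Lemma 2** (after [15]). *Take $T$ independent estimates of a vector, each with RMS error at most $\varepsilon$. Their median has error at most $9\varepsilon$ with probability at least $1-e^{-T/4}$. For $T=3$, the third moment of its error is $\lesssim\varepsilon^3$.*

*Proof.* Suppose more than half the estimates are within $x$ of the target. The selected ball then has radius at most $2x$ and contains one of these estimates. So the error is at most $3x$.

For $x=3\varepsilon$, each estimate fails with probability at most $1/9$, and Hoeffding's inequality gives the first claim. For $T=3$, the error exceeds $3x$ with probability at most $3(\varepsilon/x)^4$. Integrating this tail gives the second claim. ∎

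### B Proof of Theorem 1

(a) Taking $W\equiv1$ gives the lower bound. For the upper bound, treat the positive and negative parts of $W$ separately, and so assume $W\ge0$. Put $J=\lceil\log_2\Lambda^2\rceil$ and write

$$W=\sum_{j=0}^JW_j,\qquad W_0=W\mathbf 1\{W\le1\},\qquad W_j=W\mathbf 1\{2^{j-1}<W\le2^j\}\quad(j\ge1).$$

At level $j$, accept each of the $s$ examples with probability $W_j/2^j$. The number $N_j$ of accepted examples is binomial with success probability $q_j=2^{-j}\mathbb EW_j$. Given $N_j$, they are independent draws from some $P_j\in\mathcal K$, and

$$\mathbb E[W_j\mathbf e_Y]=2^jq_j\,\pi(P_j).$$

Estimate this vector by $2^j(N_j/s)\tilde\pi_j$, where $\tilde\pi_j$ is the minimax prior estimator on the accepted examples. Use zero if $N_j=0$. By Lemma 1, the RMS error is at most

$$2^j\Big(\sqrt{6nr_n^2\,q_j/s}+\sqrt{q_j/s}\Big)\lesssim2^j\sqrt{q_j}\,\sqrt{n/s}\;r_n.$$

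Now $\sum_j4^jq_j=\sum_j2^j\mathbb EW_j\le1+2\mathbb EW^2\le3$. The triangle and Cauchy–Schwarz inequalities give $\sqrt s\,\varepsilon_s\lesssim\sqrt{J+1}\sqrt n\,r_n$. Since $J+1\lesssim\lambda_n$ and $\sqrt n\,r_n\gtrsim1$, part (a) follows.

(b) The estimator $s^{-1}\sum_iW_iZ(\widetilde Y_i)$, applied to the $s$ observed pairs, has variance at most $V/s$. Its bias is at most $\beta\,\mathbb E|W|\le\beta$. Finally, $\sqrt V+\beta\ge|\mathbf e_c|=1$, which accounts for the first term in (5). ∎

### C Proof of Theorem 2

Assume $m\ge64A^2$ until the final step. Rademacher complexity is at most $\sqrt{\pi/2}$ times Gaussian complexity, so (4) controls both.

**Lemma 3.** *There exist maps $p_k$, each taking at most $2^{2^{k+1}}$ values, that satisfy (6).*

*Proof.* The majorizing measure theorem [14] gives nested partitions $\mathcal A_k$ of $\mathcal F$, with at most $2^{2^k}$ cells, such that

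$$\sup_f\sum_{k\ge0}2^{k/2}\operatorname{diam}_{\|\cdot\|_m}\mathcal A_k(f)\lesssim\mathbb E\sup_f\frac1{\sqrt m}\sum_i\xi_if(x_i)\le G.\tag{10}$$

Here $\mathcal A_k(f)$ is the cell containing $f$.

We also use the covering bound of [16]. If a $[-1,1]$-valued class has fat-shattering dimension at most $D\ge1$ at a sufficiently small constant multiple of $u\le1$, then its logarithmic covering number at radius $u$, in the maximum norm on $m$ points, is $\lesssim D\log^2(em/u)$.

Shattering $D$ points at scale $u$ forces $uD\lesssim G\sqrt D$, so we may take $D\asymp G^2/u^2$. Choose $u$ to be a large constant times $G\Lambda2^{-k/2}$. For $2^k\le m$, this gives a partition $\mathcal B_k$ with at most $2^{2^k}$ cells, each of maximum-norm diameter at most $2u$ on the sample. If $u>1$, one cell suffices.

Let $p_kf$ be a fixed representative of $\mathcal A_k(f)\cap\mathcal B_k(f)$. For $k>k_0$, both ends of the link $\phi_k$ lie in $\mathcal A_{k-1}(f)$. Also $|\phi_{k_0}|\le1$ and $2^{k_0/2}\le\sqrt2A$. Thus (10) gives the first and third bounds in (6). The second follows from the partitions $\mathcal B_k$ and the identity $A2^{-k/2}=\alpha\sqrt{s_k}$. ∎

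The chain depends on the first sample, so its bounds must be transferred to the population. Losing $\alpha$ at every level would cost a factor $\log n$. The next lemma makes the losses summable.

**Lemma 4.** *With probability at least $1-\delta/2$, for all $\phi\in\mathcal F-\mathcal F$ and all integers $j\ge0$,*

$$P\big(|\phi|>2^{j+1}\alpha\big)\le8P_m\big(|\phi|>2^j\alpha\big)+K(j+1)^24^{-j}.\tag{11}$$

*Proof.* Put $u=2^j\alpha$. Since $|\phi|\le2$, we may assume $u<1$. Then $m4^{-j}>A^2\ge t$.

On any $N=2m$ points, assign to $\phi$ a partial binary pattern. Its entry is $1$ where $|\phi|>2u$, is $0$ where $|\phi|\le u$, and is undefined elsewhere. If these patterns shatter $D$ points, the contraction principle gives $uD\lesssim G\sqrt D$. So their VC dimension is at most some $D\asymp m4^{-j}$.

We claim that there is a family of full binary patterns, completing every partial one, whose logarithmic size is $\lesssim m(j+1)^24^{-j}$. This is trivial if $D>N$. Otherwise we use the halving argument of [17], which we include.

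Let $S(\mathcal C)$ be the number of sets shattered by a family $\mathcal C$ of partial patterns. Initially $S\le(eN/D)^D$. If $\mathcal C_0$ and $\mathcal C_1$ are the subfamilies taking values $0$ and $1$ at a given coordinate, then

$$S(\mathcal C)\ge S(\mathcal C_0)+S(\mathcal C_1).$$

Indeed, a set shattered by either subfamily omits that coordinate, and a set shattered by both remains shattered by $\mathcal C$ when the coordinate is added.

Scan the coordinates, guessing the bit whose subfamily has the larger value of $S$. When the target pattern is defined and contradicts the guess, correct the bit and restrict to the corresponding subfamily. Each correction at least halves $S$, so there are at most $D\log_2(eN/D)$ corrections. Their positions determine the completed pattern. The logarithmic number of completions is therefore $\lesssim D\log^2(eN/D)$, proving the claim.

Now let $\theta=K(j+1)^24^{-j}$, and suppose (11) fails for some $\phi$. By Chernoff's bound, an independent sample satisfies

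$$P'_m(|\phi|>2u)>4P_m(|\phi|>u)+\theta/2$$

with probability at least $1/2$. Some completed pattern then has $b$ ones on the first sample and $b'>4b+m\theta/2$ ones on the second. In particular, $b'-b\ge\frac35(b+b')$ and $b+b'>m\theta/2$.

Randomly swap corresponding points of the two samples. For a fixed pattern, Hoeffding's inequality bounds the probability of this imbalance by $e^{-0.09m\theta}$. For $K$ large, a union bound over the completions makes the failure probability at level $j$ at most $2e^{-3(j+1)^2t}$. These probabilities sum to at most $\delta/2$. ∎

**Population bounds for the links.** Work on the event of Lemma 4. Let $\phi^{[i]}$ denote $\phi$ clipped to $\pm2^{i+1}\alpha$. Summing (11) over dyadic levels gives

$$\mathbb E(\phi^{[i]})^2\lesssim\alpha^2+\sum_{j<i}4^j\alpha^2P(|\phi|>2^{j+1}\alpha)\lesssim\|\phi\|_m^2+\alpha^2(i+1)^3,\tag{12}$$

$$\mathbb E|\phi-\phi^{[i]}|\le\sum_{j\ge i}2^{j+1}\alpha P(|\phi|>2^{j+1}\alpha)\lesssim P_m\big[|\phi|\mathbf 1\{|\phi|>2^i\alpha\}\big]+\alpha(i+1)^22^{-i}.\tag{13}$$

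Consider a link $\phi$ at level $k$. We have $\sqrt{s_k}\le2^{i_k}\le2s_k^2$ and $2^{i_k}\le2K_1\Lambda\sqrt{s_k}$. For $K_2$ large enough, (7) and (12) imply

$$\mathbb E\bar\phi^2\le v_k(\phi)^2,\qquad|\bar\phi|\le\Lambda^2v_k(\phi).\tag{14}$$

If $2^{i_k}\ge K_1\Lambda\sqrt{s_k}$, the empirical term in (13) vanishes by (6). Otherwise $2^{i_k}\ge s_k^2$. Since (6) gives $\|\phi\|_m^2\lesssim\alpha^2s_k$, that term is then $\lesssim\alpha/s_k$. In both cases,

$$\mathbb E|\phi-\bar\phi|\lesssim\alpha\,s_k^{-1/2}\log^2s_k.$$

The numbers $s_k$ form a geometric sequence bounded below by $32$, so these errors sum to $\mathcal O(\alpha)$. Applying (13) with $i=0$ to the final remainder gives $\mathbb E|f-p_{k_1}f|\lesssim\alpha$. As $|\mathbf e_Y|=1$, we obtain

$$\sup_f\Big|\mu(f)-\sum_k\mu(\bar\phi_k)\Big|\lesssim\alpha.\tag{15}$$

**Estimation of the links.** Condition on the first half of the sample. By (14) and the preservation of admissibility, the base estimator applies to every link. Lemma 2 gives

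$$|\tilde\mu_k(\phi)-\mu(\bar\phi)|\lesssim\Omega_nv_k(\phi)\sqrt{2^k/m}\tag{16}$$

except with probability $e^{-8\cdot2^k}$. There are at most $2^{3\cdot2^k}$ links at level $k$, and $2^{k_0}\ge t$. So (16) holds for all links with probability at least $1-\delta/2$.

There are $\mathcal O(\Lambda)$ levels. Hence (6) and (7) yield

$$\sum_k2^{k/2}v_k(\phi_k)\lesssim A+A\sum_k\frac{\log^{3/2}s_k}{\sqrt{s_k}}+\sum_k\frac A\Lambda\lesssim A.$$

Together with (15) and (16), this proves that, with probability at least $1-\delta$,

$$\sup_{f\in\mathcal F}|\tilde\mu(f)-\mu(f)|\lesssim\Omega_nA/\sqrt n.\tag{17}$$

**Conclusion.** If $m<64A^2$, then (17) holds with $\tilde\mu=0$, because $|\mu(f)|\le1$ and $\Omega_n\ge1$. In all cases, (2) and (3) give

$$\sup_{\mathcal H}|\widetilde{\mathcal R}-\mathcal R|\le U_n+|Q|B\sup_f|\tilde\mu(f)-\mu(f)|.$$

The choice of $\hat h$ now proves (8).

For (9), first note that $\langle a,h\rangle\in B\mathcal F$ whenever $|a|\le1$. For the squared loss, normalizing the rows of the last layer gives

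$$|h|^2=B^2\sum_cw_cf_c^2,\qquad f_c\in\mathcal F,\quad w_c\ge0,\quad\sum_cw_c\le1.$$

In both cases, $U_n$ is at most the uniform deviation of a fixed $L_gB$-Lipschitz function composed with $\mathcal F$. Symmetrization, contraction and McDiarmid's inequality give $U_n\lesssim L_gBA/\sqrt n$ with probability at least $1-\delta$. ∎

### D Proof of Theorem 3

Let $X$ equal a fixed point $x_0$ of norm $\bar X$. Networks with one active neuron per hidden layer show that $h(x_0)$ ranges over the whole ball of radius $B$. The excess risk therefore equals $|Q|B\Delta$, where

$$\Delta=|\pi-a|-\langle\hat u,\pi-a\rangle$$

and the algorithm chooses $\hat u$ with $|\hat u|\le1$.

Let $\kappa\ge3$ be an absolute integer chosen below, and put $N=2\kappa n$. Draw $P$ from the least favorable prior for sample size $N$. Let $b(s)$ be the Bayes squared error of this prior with $s$ observations. Then $b(N)=r_N^2$, and Lemma 1 gives $b(\kappa n)\le12r_N^2$. Hence some $\tau\in\{\kappa n,(\kappa+1)n,\dots,N-n\}$ satisfies

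$$r_N^2\le b(\tau)\le12r_N^2,\qquad b(\tau)-b(\tau+n)\le12r_N^2/\kappa.\tag{18}$$

Draw an auxiliary sample $S_0$ of size $\tau$, and put $a=\mathbb E[\pi\mid S_0]$.

Splitting $S_0$ into three blocks and using Lemmas 1 and 2 gives an estimator $\tilde\pi(S_0)$ with $\mathbb E|\tilde\pi-\pi|^3\lesssim r_N^3$. Conditional Jensen's inequality and the triangle inequality then give $\mathbb E|\pi-a|^3\lesssim r_N^3$. By Cauchy–Schwarz,

$$\mathbb E|\pi-a|\ge\frac{b(\tau)^2}{\mathbb E|\pi-a|^3}\ge c_1r_N,$$

where $c_1>0$ is absolute and does not depend on $\kappa$.

Give the algorithm both $S_0$ and its own sample $S$ of size $n$. By orthogonality of martingale increments and (18),

$$\mathbb E\langle\hat u,\pi-a\rangle\le\mathbb E\big|\mathbb E[\pi\mid S_0,S]-a\big|\le\sqrt{b(\tau)-b(\tau+n)}\le\sqrt{12/\kappa}\;r_N.$$

Choose $\kappa\ge48/c_1^2$. Then $\mathbb E\Delta\ge c_1r_N/2$. Also $0\le\Delta\le2|\pi-a|$, so $\mathbb E\Delta^2\le48r_N^2$. The Paley–Zygmund inequality gives

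$$\Pr(\Delta\ge c_1r_N/4)\ge c_2$$

for an absolute $c_2>0$.

This holds even when the algorithm is chosen separately for each of the finitely many values of $S_0$. So for at least one value of $S_0$, the same bound holds conditionally for every algorithm. Fix that value, which fixes $a$.

For each algorithm, some $P\in\mathcal K$ attains at least the average failure probability under the resulting posterior. Finally, Lemma 1 gives $r_N\ge r_n/\sqrt{12\kappa}$. ∎

### E Proofs for Section 5

**Proposition 1.** The observed label has probabilities $q_c=\gamma\pi_c+(1-\gamma)/C$. Let $\hat q$ be the empirical frequencies, and put $\zeta=(\hat q-q)/\gamma$. The vector $\pi+\zeta$ is observable, and $\mathbb E|\zeta|^2\le1/(\gamma^2n)$. The zero estimator gives $r_n\le1$.

Let $\tilde\pi$ be the projection of $\pi+\zeta$ onto the simplex, and let $I=\{c:|\gamma|\pi_c>1/C\}$. The projection inequality gives

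$$|\tilde\pi-\pi|^2\le\langle\zeta,\tilde\pi-\pi\rangle\le|\zeta_I|\,|\tilde\pi-\pi|+2\max_{c\notin I}|\zeta_c|.$$

Thus $|\tilde\pi-\pi|^2\le|\zeta_I|^2+4\max_{c\notin I}|\zeta_c|$.

On $I$ we have $q_c\le3|\gamma|\pi_c$, so $\mathbb E|\zeta_I|^2\le3/(|\gamma|n)$. Outside $I$ we have $q_c\le3/C$, and Bernstein's inequality gives

$$\mathbb E\max_{c\notin I}|\zeta_c|\lesssim\frac1{|\gamma|}\Big(\sqrt{\frac{\log C}{Cn}}+\frac{\log C}n\Big).$$

This proves the upper bound.

For the lower bound, take $k\le C/2$ disjoint pairs of classes. Give the two classes of each pair the masses $(1\pm\theta)/(2k)$, in either order, where $0<\theta\le1/2$. On these classes, $q_c\gtrsim1/C+|\gamma|/k$. For negative $\gamma$, this uses $|\gamma|\le1/(C-1)$ and $\pi_c\le3/4$.

Two laws that differ in the order of one pair have one-sample chi-square divergence

$$\lesssim\frac{(\gamma\theta/k)^2}{1/C+|\gamma|/k}.$$

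Choose $\theta^2$ to be a small constant times $\min\{1,\ k^2/(C\gamma^2n)+k/(|\gamma|n)\}$. Neighboring $n$-sample laws then have total variation distance at most $1/2$. Assouad's lemma [21] bounds the risk below by a constant times the sum of the squared separations of the $k$ pairs. Hence

$$r_n^2\gtrsim\frac{\theta^2}k\gtrsim\min\Big\{\frac1k,\ \frac k{C\gamma^2n}+\frac1{|\gamma|n}\Big\}.$$

Taking $k=1$ gives $r_n^2\gtrsim\min\{1,1/(|\gamma|n)\}$. Taking the allowed $k$ closest to $\sqrt{C\gamma^2n}$ gives $r_n^2\gtrsim\min\{1,(C\gamma^2n)^{-1/2},1/(\gamma^2n)\}$. Averaging these two bounds proves the claim. ∎

**Proposition 2.** (a) Take $X\equiv x_0$ and $Y\equiv1$. The unique unbiased correction is $Z=\mathbf 1-(C-1)\mathbf e_{\widetilde Y}$. Its sample mean satisfies

$$\bar Z_1=1,\qquad|\bar Z|^2=1+(C-1)\chi^2/n,$$

where $\chi^2$ is Pearson's statistic for $C-1$ equally likely outcomes. This statistic has mean $C-2$ and variance $2(C-2)(1-1/n)$.

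By Chebyshev's inequality, $\chi^2\ge(C-2)/2$ with probability at least $1-8/(C-2)\ge1/2$. On that event $|\bar Z|\ge2$. The empirical minimizer then has $h(x_0)=\bar Z/|\bar Z|$, and its excess risk is

$$|h(x_0)-\mathbf e_1|^2=2-2/|\bar Z|\ge1.$$

(b) Apply Theorems 1 and 2 and Proposition 1 with $|\gamma|=1/(C-1)$. ∎

**Proposition 3.** Put $\rho=\eta/(1-\eta)\le1$. For $1\le k\le C$, define

$$Z(z)=\frac1{1-\eta}\sum_{j=0}^{k-1}(-\rho)^j\Big(1-\frac jk\Big)\mathbf e_{z+j},$$

with indices modulo $C$. Then $|Z|^2\le4k$, and telescoping gives

$$\mathbb E[Z\mid Y=c]=\mathbf e_c-\frac1k\sum_{j=1}^k(-\rho)^j\mathbf e_{c+j}.$$

The bias is therefore at most $k^{-1/2}$. Theorem 1(b) gives $\Omega_n/\sqrt n\le2\sqrt{k/n}+k^{-1/2}$. Taking $k=\min\{C,\lceil\sqrt n\rceil\}$ completes the proof. ∎
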